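\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,enumerate,geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\po}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\Zs}{\mathsf{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmd}{\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\tilde}{\widetilde}
\renewcommand{\hat}{\widehat}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\title{Identifiability of nonparametric translation hidden Markov models with tails lighter than Poisson}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
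\maketitle

\begin{abstract}
We study a dependent signal in $\R^d$ observed with additive i.i.d.\ noise of completely unknown law. Gassiat, Le Corff and Leh\'ericy proved that both laws are identifiable when the signal has tails lighter than Gaussian. This was later extended to tails $\exp(-\|x\|^\beta)$ with $\beta>3/2$, for signals with no Gaussian component. We show that the critical tail is that of the Poisson law. Identifiability holds when $\exp(a\|X\|\log(1+\|X\|))$ is integrable for every $a$, under conditions on dependence and on the characteristic function which follow from the hypotheses of either earlier theorem. No fixed $a$ suffices, even for Markov chains. We also give a counterexample to the theorem of Gassiat, Le Corff and Leh\'ericy on real valued chains with Gaussian tails, and prove a replacement valid up to the Poisson threshold.
\end{abstract}

\section{Introduction}

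We consider observations of the form
\begin{equation}\label{eq:model}
Y_i=X_i+\varepsilon_i\,,\qquad i\geq 1\,,
\end{equation}
where the signal $(X_i)_{i\geq1}$ takes values in $\R^d$ and is typically a stationary Markov chain. The noise $(\varepsilon_i)_{i\geq1}$ is i.i.d.\ and independent of the signal, and nothing is assumed about its law $P$. Our aim is to find how heavy the tails of the signal may be if the law of the observations is to determine, up to translation, both $P$ and the law of the signal.

Signals with finitely many values were treated by Gassiat and Rousseau \cite{GR}. For general state spaces, the known results are expressed through the class $\M_\rho$ of laws $\mu$ such that $\int\rme^{u^Tx}\mu(\rmd x)\leq A\exp(B\|u\|^\rho)$ for some constants $A,B$ and all $u\in\R^d$. When $\rho>1$, this means that the tails are $O(\exp(-c\|x\|^{\beta}))$ with $\beta=\rho/(\rho-1)$. Gassiat, Le Corff and Leh\'ericy \cite[Theorem~1]{GLL} proved identifiability for $\rho<2$ under a weak dependence assumption, and they adapted this result to signals made of two blocks in \cite{GLL2}. H\"alv\"a et al.\ \cite[Theorem~1]{Hal} reached $\rho<3$ for signals of which no projection has a Gaussian component. To our knowledge this is the weakest tail condition available under that dependence assumption. Every finite $\rho$ is allowed in \cite{CGL}, in the special case $X_1=X_2$ of repeated measurements. A different line of work \cite{HS,HSh} relies on densities and on the injectivity of several operators, including the one that describes the noise.

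The proofs in \cite{GLL,GLL2,Hal} compare the zeros of two Laplace transforms. Hadamard's theorem then leaves an undetermined factor $\rme^{S}$, where $S$ is a polynomial of degree at most $\rho$, and the bounds on $\rho$ make $S$ linear or quadratic. For heavier tails $S$ may have any degree, and outside the classes $\M_\rho$ Hadamard's theorem does not apply.

Our main result, Theorem~\ref{th:main}, contains \cite[Theorem~1]{GLL} and \cite[Theorem~1]{Hal}. It allows every finite $\rho$, and more generally all tails of the form $\exp(-\omega(x)\|x\|\log\|x\|)$ with $\omega(x)\to\infty$. It also weakens the dependence assumption. The threshold is explained by Theorem~\ref{th:jumps}: for tails of order $\exp(-a\|x\|\log\|x\|)$, two models with the same observations differ by a generalized L\'evy exponent with jumps of size at most $1/a$. Theorem~\ref{th:sharp} shows that both the threshold and the constant $1/a$ are optimal among Markov chains.

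For real valued Markov chains with transition densities, identifiability for $\rho<3$ is asserted in \cite[Theorem~2]{GLL} without excluding Gaussian components. Theorem~\ref{th:sharp} also shows that this statement is false. Theorem~\ref{th:real} restores it under an additional condition weaker than bounded completeness, and extends it up to the Poisson threshold.

Section~\ref{sec:ident} states the identifiability results and Section~\ref{sec:sharp} the counterexamples. Section~\ref{sec:estim} draws a consequence for estimation, and Section~\ref{sec:disc} lists what remains open. The proofs are in the appendices.

\section{Identifiability Theorems}\label{sec:ident}

A \emph{signal} is a sequence $X=(X_i)_{i\geq1}$ of random vectors of $\R^d$ with a common law $\mu$ having exponential moments of every order. The Markov property is assumed only where stated. Write $\hat\nu(t)=\int\rme^{\ii t^Tx}\nu(\rmd x)$ for a finite measure $\nu$, and define the entire functions
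\[
\Psi(z)=\E\big[\rme^{z^TX_1}\big]\,,\qquad
\Phi_k(z_1,\dots,z_k)=\E\big[\rme^{z_1^TX_1+\dots+z_k^TX_k}\big]\,,\qquad z,z_j\in\C^d\,.
\]
The decay of $\hat\mu$ is measured by
\[
L(t)=-\log\max_{\|s-t\|\leq1}|\hat\mu(s)|\,,\qquad t\in\R^d\,.
\]
The function $L$ is finite and continuous, because $\hat\mu$ is analytic and cannot vanish on a ball.

Objects attached to a second model $(\tilde X,\tilde P)$ carry a tilde. Fix $k\geq2$. The two models are \emph{$k$-equivalent} if $(Y_1,\dots,Y_k)$ and $(\tilde Y_1,\dots,\tilde Y_k)$ have the same law. They \emph{agree up to translation} if, for some $m\in\R^d$, $(\tilde X_1,\dots,\tilde X_k)$ has the law of $(X_1+m,\dots,X_k+m)$ and $\tilde\varepsilon_1$ has the law of $\varepsilon_1-m$. For stationary Markov chains, this equality in law extends to the whole trajectories.

Let $\Zs_k$ be the set of $z\in\C^d$ such that
\[
\E\big[\rme^{z^TX_j}\,\big|\,X_l,\ l\leq k,\ l\neq j\big]=0\quad\text{almost surely, for every }j\leq k\,.
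\]
Equivalently, $\Phi_k$ vanishes whenever one of its $k$ arguments equals $z$. Thus $\Zs_k$ is an analytic set, and $\Zs_{k+1}\subset\Zs_k\subset\{\Psi=0\}$. We use the following assumptions, where $a>0$.

\begin{description}
\item[H1$(k)$] The set $\Zs_k$ is empty or has complex codimension at least $2$.
\item[H2$(a)$] $\E[\exp(a\|X_1\|\log(1+\|X_1\|))]<\infty$.
\item[H3] There is $N>0$ such that $L(t)=O(\|t\|^N)$ as $\|t\|\to\infty$.
\item[H4] Each $\theta$ in a dense subset of the unit sphere of $\R^d$ has at least one of the following properties.
\begin{enumerate}[(a)]
\item For some $v\in\R^d$, the function $t\in\R\mapsto\E[\exp(\ii t\theta^TX_1+\ii v^TX_2)]$ is not $O(\rme^{-ct^2})$ for any $c>0$.
\item The law of $\theta^TX_1$ belongs to $\M_\rho$ for some $\rho<3$, and it is not the convolution of a probability measure with a nondegenerate Gaussian law.
\end{enumerate}
\end{description}
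In all the statements below, the noise laws $P$ and $\tilde P$ are arbitrary.

\begin{theo}\label{th:main}
Let $X$ and $\tilde X$ satisfy H1$(k)$, H3, H4, and H2$(a)$ for every $a>0$. If the two models are $k$-equivalent, then they agree up to translation.
\end{theo}

The two conditions H3 and H4 follow from a single bound on $L$.

\begin{cor}\label{cor:simple}
Theorem~\ref{th:main} remains true if H3 and H4 are replaced by
\begin{equation}\label{eq:small}
L(t)=o(\|t\|^2)\qquad\text{as }\|t\|\to\infty\,.
\end{equation}
\end{cor}

For real valued Markov chains, H4 may be exchanged for a condition on the transitions, which Gaussian chains can satisfy.

\begin{description}
\item[H5] At least one of the two equations $\E[f(X_2)\,|\,X_1]=0$ and $\E[f(X_1)\,|\,X_2]=0$ has no measurable solution $f:\R\to\C$ which is bounded, tends to $0$ at infinity, and is nonzero $\mu$-almost everywhere.
\end{description}

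\begin{theo}[case $d=1$]\label{th:real}
Let $X$ and $\tilde X$ be real valued stationary Markov chains which satisfy H1$(3)$, H3, H5, and H2$(a)$ for every $a>0$. If the two models are $3$-equivalent, then they agree up to translation.
\end{theo}

Both theorems rest on the following description of what the observations can leave undetermined.

\begin{theo}\label{th:jumps}
Fix $a>0$, and let $X$ and $\tilde X$ satisfy H1$(k)$, H2$(a)$ and H3. If the two models are $k$-equivalent, then there is a Schwartz distribution $\Lambda$ supported in $\{x\in\R^d:\|x\|\leq1/a\}$ whose Laplace transform $S(z)=\langle\Lambda,\rme^{z^T\cdot}\rangle$ vanishes at $0$, is real on $\R^d$, and satisfies
\begin{equation}\label{eq:S}
\tilde\Phi_k(z_1,\dots,z_k)=\rme^{S(z_1)+\dots+S(z_k)}\,\Phi_k(z_1,\dots,z_k)\,,\qquad
\hat P(t)=\rme^{S(\ii t)}\,\hat{\tilde P}(t)\,.
\end{equation}
If both signals satisfy H2$(a)$ for every $a>0$, then $S$ is a polynomial.
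\end{theo}

Moving a compound Poisson component with L\'evy measure $\nu$ from the noise to the signal gives \eqref{eq:S} with $\Lambda=\nu-\nu(\R^d)\delta_0$. Thus $\Lambda$ plays the role of a L\'evy measure, here without a sign, as for the quasi-infinitely divisible laws of \cite{LPS}. For count data, the bound on its support has the following consequence.

\begin{cor}\label{cor:lattice}
Let $X$ and $\tilde X$ take values in $\Z^d$ and satisfy H1$(k)$, and H2$(a)$ for some $a>1$. If the two models are $k$-equivalent, then they agree up to translation.
\end{cor}

The next lemma helps to check the assumptions.

\begin{lem}\label{lem:check}
If $\mu\in\M_\rho$ for some $\rho>1$, then H2$(a)$ holds for every $a>0$ and $L(t)=O(\|t\|^\rho\log\|t\|)$ as $\|t\|\to\infty$. If the law $\mu$ of a signal has an atom, then $L$ is bounded.
\end{lem}

\bigskip\noindent
\emph{Comments on the assumptions.}
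\begin{enumerate}[i)]
\item {\bf Earlier theorems.} The dependence assumption of \cite{GLL} is $\Zs_2=\emptyset$, and that of \cite{Hal} implies it. By Lemma~\ref{lem:check}, H2 and H3 hold in every class $\M_\rho$. The other assumptions of \cite[Theorem~1]{Hal} say that H4(b) holds for every $\theta$. This is automatic when $\rho<2$, since a law with a Gaussian component has a Laplace transform at least $\exp(\alpha u^2+\beta u)$ with $\alpha>0$. Hence Theorem~\ref{th:main} contains both earlier theorems.

\item {\bf Heavier tails.} A characteristic function with Gaussian decay comes from a real analytic density. So for $d=1$, H2--H4 hold for every law in $\bigcup_{\rho<\infty}\M_\rho$ which has no such density. Examples are the densities proportional to $\exp(-|x|^\beta)$ with $1<\beta\leq3/2$. The law on the nonnegative integers with weights proportional to $\exp(-j\log^2(2+j))$ belongs to no class $\M_\rho$, and it satisfies \eqref{eq:small} and H2$(a)$ for every $a$.

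\item {\bf Assumption H1.} A third observation helps even for finite Markov chains. On $\{-1,0,1\}$, take $\mu=(1/4,1/2,1/4)$ and the reversible kernel $K(x,\{y\})=(1+xy)\mu(\{y\})$. The zeros of $\Psi(z)=(1+\cosh z)/2$ are the odd multiples of $\ii\pi$. They all belong to $\Zs_2$, because $\E[\rme^{zX_2}|X_1]=\Psi(z)+X_1\sinh(z)/2$. At these points $\E[X_1\rme^{zX_2}X_3]=-1/8$, so that $\Zs_3=\emptyset$.

\item {\bf Assumption H4.} Property (a) asks that the signal be less smooth than a Gaussian law, as in deconvolution with an unknown noise level \cite{BM}. The parameter $v$ allows the lack of smoothness to come from the transitions rather than from $\mu$.

\item {\bf Assumption H5.} It follows from bounded completeness in either direction of time. It also holds for an autoregression $X_{i+1}=g(X_i)+\xi_{i+1}$ in which $g(X_1)$ has full support and the innovations have a density $p$ with exponential moments. Indeed, let $f$ be bounded, tend to $0$ at infinity and satisfy $\E[f(X_2)|X_1]=0$. The continuous function $w\mapsto\int f(w+x)p(x)\rmd x$ then vanishes, so the Fourier transform of $f$ is supported in the discrete zero set of $\hat p$. Localizing it near one zero gives an exponential polynomial which tends to $0$ at infinity, and is therefore null. Hence $f=0$ almost everywhere. If $g$ is one-to-one, then also $\Zs_2=\emptyset$, since $\Phi_2(z,\ii v)=\E[\rme^{zX_1+\ii vg(X_1)}]\hat p(v)$. In particular, Theorem~\ref{th:real} covers Gaussian autoregressions of order one with a nonzero coefficient.
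\end{enumerate}

\bigskip\noindent
\emph{Outline of the proofs.}
Following \cite{GR,GLL}, we eliminate the noise near the origin and use the dependence assumption to write $\tilde\Psi=\rme^S\Psi$ with $S$ entire. Three steps remain.
\begin{enumerate}[i)]
\item We bound $S(u+\ii t)$ on a ball centered near $\ii t$ rather than at the origin. The tails then enter the bound only through $u$, and the decay of $\hat\mu$ only through $t$. The result is a Paley--Wiener estimate, which gives Theorem~\ref{th:jumps}. This technique comes from the division problem for convolution equations, and H3 is modelled on the slowly decreasing functions of Ehrenpreis \cite{Ehr}.
\item If $S$ is a polynomial of degree at least $2$, we show that one of the two characteristic functions has Gaussian decay in an open set of directions. This is so even when $S$ is odd, in which case $|\rme^{S(\ii t)}|=1$. Theorem~\ref{th:main} follows.
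\item When $d=1$, such a polynomial makes one signal the image of the other under convolution with an analytic kernel. The conditional independence of $X_1$ and $X_3$ given $X_2$, on which \cite{HS,HSh} also rely, then produces a function forbidden by H5. This gives Theorem~\ref{th:real}.
\end{enumerate}
Our tail threshold is the one in Ostrovskii's extension of the Marcinkiewicz theorem: a zero-free entire characteristic function whose maximum modulus satisfies $\log\log M(r)=o(r)$ is Gaussian \cite{Ost,EF}. That result uses the inequality $|\Psi(z)|\leq\Psi(\Re z)$, which a quotient of two Laplace transforms need not satisfy. We do not use it.

\section{Optimality of the Assumptions}\label{sec:sharp}

In this section $d=1$. Let $(N_i)$ be i.i.d.\ Poisson variables with mean $1$ and $(\eta_i)$ be i.i.d.\ standard Gaussian variables, both independent of $X$.

\begin{theo}\label{th:sharp}
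\leavevmode
\begin{enumerate}[(i)]
\item For every $h>0$, there is a stationary Markov chain $X$ with $\mu\in\M_{4/3}$ such that $\tilde X_i=X_i+hN_i$ is also a stationary Markov chain. Both chains have positive transition densities and satisfy $\Zs_2=\emptyset$, \eqref{eq:small} and H5. The chain $\tilde X$ satisfies H2$(a)$ for every $a<1/h$.
\item For every $\sigma>0$, there is a stationary Markov chain $X$ such that $\tilde X_i=X_i+\sigma\eta_i$ is also a stationary Markov chain. Each chain has a positive transition density and a unique invariant law, which lies in $\M_2$ and is not Gaussian. Both satisfy $\Zs_2=\emptyset$ and $\limsup_{|t|\to\infty}L(t)/t^2\leq\sigma^2$.
\end{enumerate}
\end{theo}

In each case, $X$ observed with the noise $\tilde X-X$ cannot be distinguished from $\tilde X$ observed without noise. Taking $h$ small in (i) shows that no fixed value of $a$ is sufficient in Theorem~\ref{th:main}, Corollary~\ref{cor:simple} or Theorem~\ref{th:real}. In that example $\Lambda=\delta_h-\delta_0$, so the radius $1/a$ in Theorem~\ref{th:jumps} cannot be reduced. By (ii), H4 and H5 cannot be deleted from their respective theorems, and \eqref{eq:small} cannot be relaxed to $\limsup L(t)/t^2\leq\delta$ for any $\delta>0$.

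The chains in (ii) satisfy all the hypotheses of \cite[Theorem~2]{GLL}, so they disprove that theorem. They also disprove \cite[Lemma~1]{GLL}, according to which a chain that remains Markov after adding Gaussian white noise must be i.i.d. In the proof of that lemma, an identity in which a variable $v$ has already been integrated out is multiplied by a test function depending on $v$. Theorem~1 of \cite{GLL} does not use this lemma.

\section{Consistent Estimation}\label{sec:estim}

The least squares method of \cite[Section~3.1]{GLL} extends to the signals considered here. Let $\mathcal R$ be a weakly compact set of laws of vectors $(X_1,\dots,X_k)$. Assume that the corresponding signals all satisfy the assumptions of Theorem~\ref{th:main}, or that $k=3$ and they all satisfy those of Theorem~\ref{th:real}. Let $\varphi_n$ be the empirical characteristic function of the blocks $(Y_{i+1},\dots,Y_{i+k})$, $0\leq i\leq n-k$. Let $R_n$ minimize over $\mathcal R$ the continuous function
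\[
M_n(R)=\int_{[-1,1]^{dk}}\Big|\varphi_n(t)\prod_{j=1}^k\hat R(t_j,0,\dots,0)-\hat R(t)\prod_{j=1}^k\varphi_n(t_j,0,\dots,0)\Big|^2\rmd t\,.
\]

\begin{cor}\label{cor:estim}
Assume that the true signal is stationary and ergodic, and that the law $R^\star$ of its first $k$ terms belongs to $\mathcal R$. Then, whatever the noise law, almost surely every weak limit point of $(R_n)$ equals $R^\star$ up to translation.
\end{cor}

\section{Discussion}\label{sec:disc}

The two kinds of infinitely divisible noise limit identifiability in different ways. Gaussian noise limits the smoothness of the signal, and Poisson noise limits its tails. The condition $\rho<2$ of \cite{GLL} excludes both at once. Corollary~\ref{cor:simple} excludes them by two separate conditions, each optimal on its scale.

We do not know whether H3 can be removed from Theorems~\ref{th:main} and~\ref{th:real}. By Lemma~\ref{lem:check}, this question only concerns laws without atoms which lie outside every class $\M_\rho$. We have not studied rates of convergence for the heavier tails allowed here.

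\begin{thebibliography}{99}
\bibitem{BM} C.~Butucea and C.~Matias. Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. \emph{Bernoulli}, 11:309--340, 2005.
\bibitem{CGL} J.~Capitao-Miniconi, \'E.~Gassiat and L.~Leh\'ericy. Deconvolution of repeated measurements corrupted by unknown noise. arXiv:2409.02014, 2024.
\bibitem{Ehr} L.~Ehrenpreis. Solution of some problems of division, IV. \emph{Amer. J. Math.}, 82:522--588, 1960.
\bibitem{EF} A.~Eremenko and A.~Fryntov. Stability in the Marcinkiewicz theorem. arXiv:2106.14078, 2021.
\bibitem{GLL} \'E.~Gassiat, S.~Le Corff and L.~Leh\'ericy. Identifiability and consistent estimation of nonparametric translation hidden Markov models with general state space. \emph{J. Mach. Learn. Res.}, 21(115):1--40, 2020. Statements are numbered as in arXiv:1902.01070.
\bibitem{GLL2} \'E.~Gassiat, S.~Le Corff and L.~Leh\'ericy. Deconvolution with unknown noise distribution is possible for multivariate signals. \emph{Ann. Statist.}, 50:303--323, 2022.
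\bibitem{GR} \'E.~Gassiat and J.~Rousseau. Nonparametric finite translation hidden Markov models and extensions. \emph{Bernoulli}, 22:193--212, 2016.
\bibitem{GrRe} H.~Grauert and R.~Remmert. \emph{Coherent Analytic Sheaves}. Springer, 1984.
\bibitem{Hal} H.~H\"alv\"a, S.~Le Corff, L.~Leh\'ericy, J.~So, Y.~Zhu, \'E.~Gassiat and A.~Hyv\"arinen. Disentangling identifiable features from noisy data with structured nonlinear ICA. \emph{NeurIPS}, 2021. arXiv:2106.09620.
\bibitem{Hor} L.~H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}. Springer, 1983.
\bibitem{HS} Y.~Hu and S.~M. Schennach. Instrumental variable treatment of nonclassical measurement error models. \emph{Econometrica}, 76:195--216, 2008.
\bibitem{HSh} Y.~Hu and M.~Shum. Nonparametric identification of dynamic models with unobserved state variables. \emph{J. Econometrics}, 171:32--44, 2012.
\bibitem{LPS} A.~Lindner, L.~Pan and K.~Sato. On quasi-infinitely divisible distributions. \emph{Trans. Amer. Math. Soc.}, 370:8483--8520, 2018.
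\bibitem{Ost} I.~V. Ostrovskii. On the application of a law established by Wiman and Valiron to the investigation of characteristic functions of probability laws. \emph{Soviet Math. Dokl.}, 3:433--437, 1962.
\bibitem{Ste} E.~M. Stein. \emph{Harmonic Analysis}. Princeton University Press, 1993.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{th:main}, Theorem~\ref{th:real} and Theorem~\ref{th:jumps}}

The letters $C$ and $c$ denote positive constants which may change from line to line. We often use that an entire function on $\C^m$ which vanishes on a nonempty open subset of $\ii\R^m$ vanishes everywhere.

\subsection{Proof of Theorem~\ref{th:jumps}}

\emph{Step 1: the quotient $\tilde\Psi/\Psi$ is an exponential.}
By $k$-equivalence, for all $t,t_1,\dots,t_k\in\R^d$,
\begin{equation}\label{eq:cf}
\Psi(\ii t)\hat P(t)=\tilde\Psi(\ii t)\hat{\tilde P}(t)\,,\qquad
\Phi_k(\ii t_1,\dots,\ii t_k)\prod_j\hat P(t_j)=\tilde\Phi_k(\ii t_1,\dots,\ii t_k)\prod_j\hat{\tilde P}(t_j)\,.
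\end{equation}
None of these factors vanishes near the origin. Eliminating $\hat P$ and $\hat{\tilde P}$ there and continuing analytically, we get on $(\C^d)^k$
\begin{equation}\label{eq:cross}
\Phi_k(z_1,\dots,z_k)\prod_j\tilde\Psi(z_j)=\tilde\Phi_k(z_1,\dots,z_k)\prod_j\Psi(z_j)\,.
\end{equation}
Write $\Phi_k(z;w)$ for the value of $\Phi_k$ when its $j$-th argument is $z$ and the others are $w=(w_l)_{l\neq j}$. If $z_0\notin\Zs_k$, there is $j$ such that $\Phi_k(z_0;\cdot)$ is not identically zero. A product of nonzero entire functions is nonzero, so we can choose $w$ with $\Phi_k(z_0;w)\prod_l\tilde\Psi(w_l)\neq0$. For $z$ near $z_0$, \eqref{eq:cross} gives
\[
\tilde\Psi(z)=\Psi(z)\,\frac{\tilde\Phi_k(z;w)\prod_l\Psi(w_l)}{\Phi_k(z;w)\prod_l\tilde\Psi(w_l)}\,.
\]
Hence $\tilde\Psi/\Psi$ extends holomorphically to $\C^d\setminus\Zs_k$. Holomorphic functions extend across analytic sets of codimension at least $2$ (the second Riemann extension theorem \cite[Chapter~7]{GrRe}), so $\tilde\Psi/\Psi$ is entire. By symmetry, so is $\Psi/\tilde\Psi$. Therefore $\tilde\Psi=\rme^S\Psi$ for a unique entire function $S$ with $S(0)=0$. It is real on $\R^d$, where $\Psi$ and $\tilde\Psi$ are positive. The first identity in \eqref{eq:S} now follows from \eqref{eq:cross}. The second follows from \eqref{eq:cf} on the dense set where $\Psi(\ii t)\neq0$, and then everywhere by continuity.

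\medskip\noindent
\emph{Step 2: a bound on $\Re S$.}
Young's inequality gives $xy\leq x\log(1+x)+\rme^y$ for $x,y\geq0$. Applying it to $x=\|X_1\|$ and $y=\|\Re w\|/a$ and using H2$(a)$, we get
\begin{equation}\label{eq:growth}
\log|\Psi(w)|\leq C+a\,\rme^{\|\Re w\|/a}\,,\qquad w\in\C^d\,,
\end{equation}
and likewise for $\tilde\Psi$.

Fix $z=u+\ii t$. Choose $s\in\R^d$ with $\|s-t\|\leq1$ and $|\Psi(\ii s)|=\rme^{-L(t)}$, and set $r=\|u\|+2$. The Euclidean ball $B(\ii s,r)$ of $\C^d$ contains $B(z,1)$, and its points have real parts of norm at most $r$. By \eqref{eq:growth}, both $\log|\Psi|$ and $\log|\tilde\Psi|$ are at most $H=C\rme^{\|u\|/a}$ on $B(\ii s,r)$, with $C$ independent of $z$. On this ball, the superharmonic function $V=H-\log|\Psi|$ thus satisfies $V\geq0$ and $V\geq\Re S$. Since $\Re S$ is harmonic,
\[
\Re S(z)\leq\frac1{|B(z,1)|}\int_{B(z,1)}V
\leq\frac{r^{2d}}{|B(\ii s,r)|}\int_{B(\ii s,r)}V
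\leq r^{2d}\,V(\ii s)=r^{2d}\big(H+L(t)\big)\,.
\]
Exchanging the two models gives the same bound for $-\Re S(z)$, with $\tilde L$ in place of $L$. By H3, there is $N$ such that
\begin{equation}\label{eq:re}
|\Re S(z)|\leq C(1+\|z\|)^{N+2d}\,\rme^{\|\Re z\|/a}\,,\qquad z\in\C^d\,.
\end{equation}

\medskip\noindent
\emph{Step 3: conclusion.}
The gradient of a harmonic function at $z$ is bounded by a constant times the supremum of its modulus on $B(z,1)$. As $\partial S/\partial z_j=2\,\partial(\Re S)/\partial z_j$, the partial derivatives of $S$ satisfy the bound in \eqref{eq:re}, with another constant. Integrating along the segment $[0,z]$ yields
\[
|S(z)|\leq C(1+\|z\|)^{N+2d+1}\,\rme^{\|\Re z\|/a}\,.
\]
By the Paley--Wiener--Schwartz theorem \cite[Theorem~7.3.1]{Hor}, an entire function with such a bound is the Laplace transform of a Schwartz distribution $\Lambda$ supported in the closed ball of radius $1/a$.

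Neither $S$ nor $\Lambda$ depends on $a$. If H2$(a)$ holds for every $a$, then $\Lambda$ is supported in $\{0\}$. It is then a finite combination of derivatives of $\delta_0$ \cite[Theorem~2.3.4]{Hor}, so $S$ is a polynomial. \qed

\subsection{Proof of Lemma~\ref{lem:check}}

Let $\mu\in\M_\rho$ with $\rho>1$. Chernoff's bound applied to each coordinate gives $\po(\|X_1\|>x)\leq C\exp(-cx^{\rho/(\rho-1)})$, which implies H2$(a)$ for every $a$.

Let $t=\tau\theta$ with $\|\theta\|=1$ and $\tau\geq2$, and set $f(\zeta)=\Psi(\ii\zeta\theta)$ for $\zeta\in\C$. There is an integer $1\leq m\leq C\tau^\rho$ such that $|f|\leq2^m$ on the circle $|\zeta|=3\tau$. Let $\Pi$ be the polynomial of degree at most $m$ which interpolates $f$ at the points $s_j=\tau-j/m$, $0\leq j\leq m$, and let $w(\zeta)=\prod_j(\zeta-s_j)$. On the circle, $|w(0)/w(\zeta)|\leq2^{-m-1}$. Hermite's remainder formula and $f(0)=1$ give
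\[
|1-\Pi(0)|=\bigg|\frac1{2\pi\ii}\oint_{|\zeta|=3\tau}\frac{w(0)f(\zeta)}{w(\zeta)\,\zeta}\,\rmd\zeta\bigg|\leq\frac12\,.
\]
By Lagrange's formula,
\[
\frac12\leq|\Pi(0)|\leq\max_j|f(s_j)|\sum_{j=0}^m\frac{(\tau m)^m}{j!\,(m-j)!}\leq(2\rme\tau)^m\,\rme^{-L(t)}\,.
\]
Hence $L(t)\leq C\tau^\rho\log\tau$, with $C$ independent of $\theta$.

Now let $\mu$ have an atom, which we may place at $0$ without changing $L$. Suppose that $L(t_n)\to\infty$. The entire functions $f_n(z)=\Psi(z+\ii t_n)$ are locally uniformly bounded and tend to $0$ on the unit ball of $\ii\R^d$. By Montel's theorem they tend to $0$ everywhere. Let $G$ have law $\Nor(0,\lambda I_d)$. Dominated convergence gives
\[
\E\big[\rme^{\ii t_n^TX_1-\lambda\|X_1\|^2/2}\big]=\E[f_n(\ii G)]\longrightarrow0\,.
\]
For $\lambda$ large, the left side has modulus at least $\mu(\{0\})/2$ for all $n$. This contradiction shows that $L$ is bounded. \qed

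\subsection{Polynomial Exponents}

Call a real polynomial $Q$ in one variable \emph{smoothing} if $Q(0)=0$, $\deg Q\geq2$, and $\Re Q(\ii t)$ is bounded above on $\R$.

\begin{lem}\label{lem:smooth}
Let $Q$ be smoothing.
\begin{enumerate}[(i)]
\item If $f$ and $g=\rme^Qf$ are entire and bounded on the strip $|\Re\zeta|\leq1$, then $g(\ii t)=O(\rme^{-ct^2})$ for some $c>0$.
\item There is an entire function $\kappa$, tending to $0$ at infinity on $\R$ and satisfying $|\kappa(x)|\leq C\rme^{|\Re x|}$ for $|\Im x|\leq1$, with the following property. If $\nu$ and $\nu'$ are finite complex measures on $\R$ with $\hat{\nu'}(t)=\rme^{Q(\ii t)}\hat\nu(t)$, then $\nu'$ has the density $\kappa*\nu$.
\end{enumerate}
\end{lem}

\begin{proof}
We first find $\gamma\in\{-1,0,1\}$ and $c_0>0$ such that
\begin{equation}\label{eq:line}
|\rme^{Q(\gamma+\ii t)}|\leq C\rme^{-c_0t^2}\,,\qquad t\in\R\,.
\end{equation}
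If $Q$ is not odd, then $\Re Q(\ii t)$ is a nonconstant even polynomial which is bounded above, and we take $\gamma=0$. If $Q$ is odd, its leading term is $\alpha\zeta^q$ with $q\geq3$ odd. The polynomial $\Re Q(x+\ii t)$ vanishes at $x=0$, and
\[
\Re Q(x+\ii t)=x\big(q\alpha\,\ii^{q-1}t^{q-1}+O(|t|^{q-2})\big)
\]
as $|t|\to\infty$, uniformly in $|x|\leq1$. Choose $\gamma=\pm1$ with $\gamma\alpha\,\ii^{q-1}<0$. Then
\begin{equation}\label{eq:between}
\Re Q(x+\ii t)\leq-c_0|x|t^2\qquad\text{for $x$ between $0$ and $\gamma$, and $|t|$ large,}
\end{equation}
which gives \eqref{eq:line}.

(i) By \eqref{eq:line}, $|g(\gamma+\ii t)|\leq C\rme^{-c_0t^2}$. This is the claim if $\gamma=0$. Otherwise consider the entire function
\[
G(\zeta)=g(\zeta)\,\overline{g(-\bar\zeta)}\,\rme^{-c_0\zeta^2}\,.
\]
It is bounded on the two lines $\Re\zeta=\pm1$ and is $O(\rme^{c_0(\Im\zeta)^2})$ between them. By the Phragm\'en--Lindel\"of principle, it is bounded on the strip. Since $G(\ii t)=|g(\ii t)|^2\rme^{c_0t^2}$, the claim follows.

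(ii) For $T>0$ and $x\in\R$, let
\[
\kappa_T(x)=\frac1{2\pi}\int_{-T}^T\rme^{Q(\ii t)-\ii tx}\,\rmd t\,.
\]
Each $\kappa_T$ is continuous and tends to $0$ at infinity. We claim that $\kappa_T$ converges uniformly on $\R$ as $T\to\infty$. If $\gamma=0$, this follows from \eqref{eq:line}. If $Q$ is odd, the phase $\varphi(t)=-\ii Q(\ii t)-tx$ is real, $\varphi''$ does not depend on $x$, and $|\varphi''(t)|\to\infty$ as $|t|\to\infty$. Van der Corput's lemma \cite[Chapter~VIII, Proposition~2]{Ste} states that $|\int_I\rme^{\ii\varphi}|\leq C(\inf_I|\varphi''|)^{-1/2}$ on every bounded interval $I$, with an absolute constant. This proves the claim.

The limit $\kappa$ therefore tends to $0$ at infinity. Moreover,
\[
\kappa(x)=\frac1{2\pi}\int_\R\rme^{Q(\gamma+\ii t)-(\gamma+\ii t)x}\,\rmd t\,.
\]
For $\gamma\neq0$ this follows from Cauchy's theorem, since by \eqref{eq:between} the horizontal segments at heights $\pm T$ contribute $O(\rme^{|x|}T^{-2})$. By \eqref{eq:line}, this formula defines an entire function with the stated bound. Finally, for every Schwartz function $\chi$,
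\[
\int\chi(y)\,(\kappa_T*\nu)(y)\,\rmd y=\frac1{2\pi}\int_{-T}^T\hat\chi(-t)\,\hat{\nu'}(t)\,\rmd t\,.
\]
Letting $T\to\infty$ gives $\int\chi\,(\kappa*\nu)\,\rmd y=\int\chi\,\rmd\nu'$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

By Theorem~\ref{th:jumps}, \eqref{eq:S} holds with a real polynomial $S$ such that $S(0)=0$. If $S(z)=m^Tz$, then \eqref{eq:S} says that the models agree up to translation. Suppose instead that $S$ has degree $q\geq2$, and let $S=S_1+\dots+S_q$ be its decomposition into homogeneous parts.

If $S$ is odd, let $U$ be the set of unit vectors $\theta$ with $S_q(\theta)\neq0$. Otherwise, let $S_{2l}$ be the nonzero part of highest even degree, and pick a unit vector $\theta_0$ with $S_q(\theta_0)S_{2l}(\theta_0)\neq0$. Exchanging the two models changes $S$ into $-S$, so we may assume that $(-1)^lS_{2l}(\theta_0)<0$. In this case, let $U$ be the set of unit vectors with $S_q(\theta)\neq0$ and $(-1)^lS_{2l}(\theta)<0$.

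In both cases $U$ is a nonempty open subset of the sphere, and $Q(\zeta)=S(\zeta\theta)$ is smoothing of degree $q$ for each $\theta\in U$. Fix $\theta\in U$. We show that $\tilde X$ has neither property (a) nor property (b) at $\theta$, which contradicts H4.

For every $v\in\R^d$, \eqref{eq:S} gives
\[
\tilde\Phi_2(\zeta\theta,\ii v)=\rme^{Q(\zeta)}\,\rme^{S(\ii v)}\,\Phi_2(\zeta\theta,\ii v)\,.
\]
Both transforms are bounded on $|\Re\zeta|\leq1$. By Lemma~\ref{lem:smooth}(i), property (a) fails.

Assume now that the law $\tilde\nu$ of $\theta^T\tilde X_1$ is in $\M_\rho$ with $\rho<3$. We may take $\rho>2$. If $q$ were odd, Jensen's inequality would give
\[
\tilde\Psi(u\theta)=\rme^{Q(u)}\Psi(u\theta)\geq\exp\big(Q(u)+u\,\E[\theta^TX_1]\big)\geq\exp(c|u|^q)
\]
for large real $u$ of the appropriate sign. This is impossible since $q\geq3$. So $q$ is even, and $|\hat{\tilde\nu}(t)|\leq|\rme^{Q(\ii t)}|\leq\exp(-c|t|^q)$ for large $|t|$. Lemma~\ref{lem:check} applied to $\tilde\nu$ then forces $q\leq\rho$, that is, $q=2$. Thus $Q(\zeta)=\alpha\zeta^2+\beta\zeta$ with $\alpha>0$, and $\tilde\nu$ is the convolution of the law of $\theta^TX_1$ with $\Nor(\beta,2\alpha)$. Hence property (b) fails too. \qed

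\subsection{Proof of Theorem~\ref{th:real}}

By Theorem~\ref{th:jumps}, \eqref{eq:S} holds with $k=3$ and a real polynomial $S$. Suppose that $\deg S\geq2$. The even polynomial $\Re S(\ii t)$ is bounded above or below. After exchanging the models if needed, $S$ is smoothing. Let $\kappa$ be given by Lemma~\ref{lem:smooth}(ii). We assume that $X$ satisfies H5 through the equation $\E[f(X_2)|X_1]=0$. In the other case, exchange the time indices $1$ and $3$ below and use stationarity.

For $u,v\in\R$, define the bounded functions
\begin{align*}
A_u(x)&=\E[\rme^{\ii uX_1}|X_2=x]\,,&\tilde A_u(x)&=\rme^{-S(\ii u)}\,\E[\rme^{\ii u\tilde X_1}|\tilde X_2=x]\,,\\
B_v(x)&=\E[\rme^{\ii vX_3}|X_2=x]\,,&\tilde B_v(x)&=\rme^{-S(\ii v)}\,\E[\rme^{\ii v\tilde X_3}|\tilde X_2=x]\,.
\end{align*}
By the Markov property, the measure $A_uB_v\,\mu$ has Fourier transform $t\mapsto\Phi_3(\ii u,\ii t,\ii v)$. By the Markov property of $\tilde X$ and \eqref{eq:S}, the measure $\tilde A_u\tilde B_v\,\tilde\mu$ has Fourier transform $t\mapsto\rme^{S(\ii t)}\Phi_3(\ii u,\ii t,\ii v)$. It therefore has the density
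\[
G_{u,v}(y)=\int\kappa(y-x)A_u(x)B_v(x)\,\mu(\rmd x)\,.
\]
This function is real analytic, by the bound on $\kappa$ and the exponential moments of $\mu$. In particular $G_{0,0}$ is a density of $\tilde\mu$. So $G_{0,0}$ and $\kappa$ are not identically zero, and each has at most countably many real zeros. Since $G_{u,v}=\tilde A_u\tilde B_vG_{0,0}$ almost everywhere, continuity gives
\begin{equation}\label{eq:rank}
G_{u,v}(y)\,G_{0,0}(y)=G_{u,0}(y)\,G_{0,v}(y)\qquad\text{for all }u,v,y\in\R\,.
\end{equation}

Fix $v$. For $y$ such that $G_{0,0}(y)\neq0$, set
\[
\beta(y)=\frac{G_{0,v}(y)}{G_{0,0}(y)}\,,\qquad f_y(x)=\kappa(y-x)\big(B_v(x)-\beta(y)\big)\,.
\]
The function $f_y$ is bounded and tends to $0$ at infinity. By \eqref{eq:rank}, for every $u$,
\[
\E[\rme^{\ii uX_1}f_y(X_2)]=G_{u,v}(y)-\beta(y)G_{u,0}(y)=0\,,
\]
so that $\E[f_y(X_2)|X_1]=0$.

Suppose that $\beta$ is not constant. For every $b\in\C$, $G_{0,v}-bG_{0,0}$ is then a nonzero analytic function, so $\beta$ takes each value at most countably often. The law of $B_v(X_2)$ has at most countably many atoms. Hence, for all but countably many $y$, $B_v\neq\beta(y)$ holds $\mu$-almost everywhere. By Fubini's theorem, for Lebesgue almost every $y$, $\kappa(y-\cdot)\neq0$ holds $\mu$-almost everywhere. So some $f_y$ is nonzero $\mu$-almost everywhere, which contradicts H5 for $X$.

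Thus $\beta$ is constant, that is, $\tilde B_v$ is constant $\tilde\mu$-almost everywhere. As $v$ is arbitrary, two consecutive states of $\tilde X$ are independent. Since $\tilde\mu$ has an analytic density, it charges both half-lines. For a suitable $b>0$, the function $\rme^{-x^2}(\mathbf 1_{x\geq0}-b\,\mathbf 1_{x<0})$ is therefore centered under $\tilde\mu$. It vanishes nowhere and solves both equations in H5 for $\tilde X$, a contradiction. Hence $S$ is linear, and the models agree up to translation. \qed

\section{Proof of Theorem~\ref{th:sharp}}

\subsection{The Poisson Example}

Let $W(s)=\int\rme^{sy-y^4}\rmd y$, an entire function of $s$. Set $g(x)=\cos(2\pi x/h)$ and
\[
K(x,\rmd y)=\frac{\rme^{g(x)y-y^4}}{W(g(x))}\,\rmd y\,.
\]
The transition density lies between $c\,\rme^{-|y|-y^4}$ and $C\rme^{|y|-y^4}$. By Doeblin's condition, $K$ has a unique invariant law $\mu$, and the density of $\mu$ obeys the same bounds. So $\mu$ is equivalent to Lebesgue measure and belongs to $\M_{4/3}$.

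Let $X$ be the stationary chain with kernel $K$, and let $\pi_h$ be the law of $hN_1$. By periodicity, $g(\tilde X_i)=g(X_i)$. Given $(X_j,N_j)_{j\leq i}$, the variable $\tilde X_{i+1}$ thus has law $K(\tilde X_i,\cdot)*\pi_h$. Hence $\tilde X$ is a stationary Markov chain with a positive transition density.

\emph{The sets $\Zs_2$.} For $z\in\C$,
\[
\E[\rme^{zX_2}|X_1]=\frac{W(z+g(X_1))}{W(g(X_1))}\,,\qquad
\E[\rme^{z\tilde X_2}|\tilde X_1]=\exp(\rme^{hz}-1)\,\frac{W(z+g(X_1))}{W(g(X_1))}\,.
\]
Both are almost surely nonzero, because $W$ has countably many zeros and the law of $g(X_1)$ has no atom. So $\Zs_2=\emptyset$ for both chains.

\emph{Condition \eqref{eq:small}.} Lemma~\ref{lem:check} gives $L(t)=O(|t|^{4/3}\log|t|)$. Since $|\hat{\pi}_h|\geq\rme^{-2}$, we have $\tilde L\leq L+2$.

\emph{Assumption H5.} Let $f$ be bounded. If $\E[f(X_2)|X_1]=0$, the entire function $s\mapsto\int f(y)\rme^{sy-y^4}\rmd y$ has uncountably many zeros. It vanishes identically, so $f=0$ almost everywhere. If $\E[f(\tilde X_2)|\tilde X_1]=0$, then $\E[F(X_2)|X_1]=0$ for $F(x)=\sum_{j\geq0}f(x+hj)/j!$. So $F=0$ almost everywhere, and the same holds for $f(x)=\sum_{j\geq0}(-1)^jF(x+hj)/j!$.

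\emph{Assumption H2.} Let $a<1/h$, and choose $\delta>0$ such that $h'=(1+\delta)h$ satisfies $ah'<1$. Then $|\tilde X_1|\leq\max\{h'N_1,(1+1/\delta)|X_1|\}$. The second variable has its law in $\M_{4/3}$, so it satisfies H2$(a)$. So does the first, since $\sum_j\exp(ah'j\log(1+h'j))/j!<\infty$ by Stirling's formula. This proves (i). \qed

\subsection{The Gaussian Example}

The construction pairs a periodic function with translates of a Gaussian law, as in Stieltjes' example of moment indeterminacy for the lognormal law. Take first $\sigma=1$, and let
\[
p(x)=\tfrac12+\tfrac14\cos(2\pi x)\,,\qquad K(x,\cdot)=(1-p(x))\,\Nor(0,1)+p(x)\,\Nor(2,1)\,.
\]
By Doeblin's condition, $K$ has a unique invariant law $\mu$. Let $X_0$ have law $\mu$, let the $U_i$ be uniform on $[0,1]$, and let the $\xi_i$ and $\eta_i$ be standard Gaussian, all these variables being independent. Define
\[
I_i=\mathbf 1\{U_i\leq p(X_{i-1})\}\,,\qquad X_i=2I_i+\xi_i\,,\qquad\tilde X_i=2I_i+\xi_i+\eta_i\,.
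\]
Then $X$ is the stationary chain with kernel $K$, and $\tilde X$ is stationary.

Let $\mathcal G_i$ be generated by $X_0$, $(U_j)_{j\leq i}$, $(\xi_j,\eta_j)_{j<i}$ and $\xi_i+\eta_i$. The variables $\tilde X_1,\dots,\tilde X_i$ are $\mathcal G_i$-measurable. The variable $D_i=(\xi_i-\eta_i)/2$ has law $\Nor(0,1/2)$ and is independent of $\mathcal G_i$, and
\[
X_i=I_i+\tilde X_i/2+D_i\,.
\]
Since $I_i$ is an integer and $p$ has period $1$,
\[
\po(I_{i+1}=1\,|\,\mathcal G_i)=\E\big[p(\tilde X_i/2+D_i)\,\big|\,\mathcal G_i\big]=\tilde p(\tilde X_i)\,,\qquad
\tilde p(y)=\tfrac12+\tfrac14\rme^{-\pi^2}\cos(\pi y)\,.
\]
Moreover, $\xi_{i+1}+\eta_{i+1}$ is independent of $(\mathcal G_i,I_{i+1})$. Hence $\tilde X$ is a Markov chain with kernel
\[
\tilde K(y,\cdot)=(1-\tilde p(y))\,\Nor(0,2)+\tilde p(y)\,\Nor(2,2)\,,
\]
which also has a positive density and satisfies Doeblin's condition.

With $\bar p=\po(I_1=1)\in[1/4,3/4]$, we have
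\[
\Psi(z)=\rme^{z^2/2}(1-\bar p+\bar p\,\rme^{2z})\,,\qquad\tilde\Psi(z)=\rme^{z^2/2}\Psi(z)\,.
\]
So both invariant laws are in $\M_2$. They are not Gaussian, since these transforms have zeros. Next,
\[
\E[\rme^{zX_2}|X_1]=\rme^{z^2/2}\big(1+p(X_1)(\rme^{2z}-1)\big)\,.
\]
This is not almost surely zero for any $z$, because $p(X_1)$ is not constant. The same argument applies to $\tilde X$, so $\Zs_2=\emptyset$ for both chains. Finally, $|1-\bar p+\bar p\,\rme^{2\ii s}|\geq|\cos s|$, so both characteristic functions have modulus at least $\rme^{-s^2}|\cos s|$.

For general $\sigma$, multiply both chains by $\sigma$. The last bound becomes $\rme^{-\sigma^2s^2}|\cos(\sigma s)|$, so $L(t)$ and $\tilde L(t)$ are at most $\sigma^2(|t|+1)^2+C$. The other properties are unchanged. This proves (ii). \qed

\section{Proof of Corollary~\ref{cor:simple}, Corollary~\ref{cor:lattice} and Corollary~\ref{cor:estim}}

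\subsection{Proof of Corollary~\ref{cor:simple}}

Condition \eqref{eq:small} implies H3, and we show that it implies H4. If H4 fails, then a nonempty open subset of the sphere is covered by the closed sets
\[
F_m=\{\theta:|\hat\mu(t\theta)|\leq m\,\rme^{-t^2/m}\text{ for all }t\in\R\}\,,\qquad m\geq1\,.
\]
By Baire's theorem, some $F_m$ has an interior point $\theta_0$ in the sphere. For large $\tau$, the unit ball centered at $\tau\theta_0$ lies in the cone generated by $F_m$. Then $L(\tau\theta_0)\geq(\tau-1)^2/m-\log m$, which contradicts \eqref{eq:small}. \qed

\subsection{Proof of Corollary~\ref{cor:lattice}}

By Lemma~\ref{lem:check}, H3 holds, so Theorem~\ref{th:jumps} applies. The function $\rme^S=\tilde\Psi/\Psi$ is $2\pi\ii\Z^d$-periodic, hence so is the gradient of $S$. This means that $(\rme^{2\pi\ii x_j}-1)\,x_l\,\Lambda=0$ for all $j,l\leq d$, so $\Lambda$ is supported in $\Z^d$. Since $1/a<1$, it is supported in $\{0\}$. Thus $S$ is a polynomial with a periodic gradient, and it is linear. \qed

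\subsection{Proof of Corollary~\ref{cor:estim}}

The sequence $(Y_i)$ is stationary and ergodic, as the sum of an ergodic sequence and an independent i.i.d.\ one. So, almost surely, the empirical law of its blocks converges weakly, and $\varphi_n$ converges pointwise to $\varphi(t)=\hat{R^\star}(t)\prod_j\hat P(t_j)$. Define $M$ like $M_n$, with $\varphi$ in place of $\varphi_n$. If $R_n\to R$ along a subsequence, then $R\in\mathcal R$, and dominated convergence gives, along that subsequence,
\[
M(R)=\lim M_n(R_n)\leq\lim M_n(R^\star)=M(R^\star)=0\,.
\]
Since $\hat P$ does not vanish near $0$, the Laplace transforms of $R^\star$ and $R$ satisfy \eqref{eq:cross} near the origin of $\ii\R^{dk}$, hence everywhere. This identity says that two models are $k$-equivalent: the signal $R^\star$ with the marginal of $R$ as noise law, and the signal $R$ with the marginal of $R^\star$ as noise law. By Theorem~\ref{th:main} or Theorem~\ref{th:real}, $R$ equals $R^\star$ up to translation. \qed

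\end{document}
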